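# The Exact Label Efficiency of Augmentation-Graph Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian regularization on the data-augmentation graph has been proposed as an explanation of why few labels suffice. The proposed error bound is $C/n$ plus an unspecified multiple of the label cut. We determine the best bound of this kind. Let $W$ be the normalized adjacency, $\varepsilon$ the cut per node, and $n$ the number of labels. On a regular graph, the tuned algorithm has classification error at most a constant times
$$\inf_{t\ge1}\Big\{\frac{\operatorname{tr}W^t}{n}+t\varepsilon\Big\},$$
with no balance assumption. For every prescribed upper bound on the spectrum that allows three clusters, we construct a graph on which no tuning does better, up to a universal constant. Under a spectral gap the algorithm loses a factor logarithmic in $\operatorname{tr}W/n$ against the guarantee of a spectral probe. Under a $d$-dimensional Weyl law it loses a factor $d$. Finally, for arbitrarily small positive cut, we give a graph whose second eigenvector is the labeling, but on which every linear probe of the regularized features is near chance.

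## 1 Introduction

After pretraining with data augmentation, a few percent of the labels is often enough for good accuracy (Chen et al., 2020). The usual account is spectral: pretraining finds the leading eigenvectors of the augmentation graph, and the labels lie close to their span (HaoChen et al., 2021).

Oberman (2026) proposes a simpler account, in which the class scores are fitted directly under a Laplacian penalty, with no orthogonality constraint. Using the stability analysis of Johnson and Zhang (2007), he bounds the transductive error by $C/n+R_{\mathrm{DA}}(y)$ when the components of the graph are balanced. Here $R_{\mathrm{DA}}(y)$ is the label cut times a multiplier that the theory leaves undetermined. He also argues that, when the cut is zero, this streamlined loss recovers the leading eigenspace.

This leaves two questions. How small can the two terms be made at the same time? And does the equivalence with spectral features survive a small positive cut? We answer the first up to universal constants, and the second in the negative.

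Both answers come from a competition between two time scales. A random walk must run long enough to spread over a set that contains labeled points. While it runs, it changes class at rate $\varepsilon$.

**Contributions.**

- **A trace bound (Theorem 2).** For every $t$, a suitable tuning has error $O(\operatorname{tr}W^t/n+t\varepsilon)$. The bound needs no balance, and the number of unlabeled points enters only through the spectrum.
- **A matching lower bound for each spectrum (Theorem 5).** The best of these bounds cannot be improved, even if the hyperparameters are chosen after seeing the test labels. The lower bound also covers reweighting of the labeled points and early stopping.
- **Features that no probe can use (Theorem 9).** At arbitrarily small positive cut, the learned features can be useless although the top two eigenvectors classify perfectly. This holds for every loss and for Laplacian regularizers of any fixed order.

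**Consequences.** (i) *Augmentation selection.* Ranking pipelines by their cut can select the worse one. (ii) *Label budgets.* Over a wide range of budgets, the worst-case error decreases only logarithmically in $n$. (iii) *The training objective.* Dropping orthogonality has a statistical cost, which grows without bound with the trace. Section 7 returns to these points.

## 2 Setup and notation

There are $m$ nodes with labels $y_i\in\{1,\dots,K\}$, and $Y\in\{0,1\}^{m\times K}$ is the one-hot label matrix. The labeled set $\Lambda$ is a uniformly random subset of size $n\le m/2$. A score predicts by argmax, with ties broken in a fixed order. Its error, $\operatorname{err}$, is the fraction of unlabeled nodes it misclassifies. For two classes we write $y_i=\pm1$.

The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants. We write $J$ for the averaging matrix of any size, whose entries are equal and whose rows sum to one.

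### 2.1 The augmentation graph

Let $p(x\mid x_0)$ be the law of an augmented view of the seed $x_0$. The edge weights are $w_{ij}=\mathbb E_{x_0}[p(x_i\mid x_0)p(x_j\mid x_0)]$, and $\mathbf S$ is the diagonal matrix of degrees, assumed positive. Put
$$W=\mathbf S^{-1/2}w\,\mathbf S^{-1/2},\qquad L=I-W,\qquad \Delta=\frac{\max_j\mathbf S_j}{\min_j\mathbf S_j}.$$
Since $w$ is a nonnegative Gram matrix, the eigenvalues of $W$ satisfy $1=\mu_1(W)\ge\mu_2(W)\ge\dots\ge0$. The graph is *regular* if $\Delta=1$. The *cut per node* is
$$\varepsilon(y)=\frac1m\operatorname{tr}(Y^\top LY).$$
On a regular graph this is the fraction of edge weight that joins different classes. In general $m\varepsilon(y)$ is the quantity $\operatorname{cut}(\mathcal L_{\mathbf S},y)$ of Oberman (2026).

All our examples come from actual augmentations. If seeds are uniform on the nodes and $p$ is a symmetric stochastic matrix $P$, then the graph is regular and $W=P^2$.

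### 2.2 The algorithm

For $\alpha,\lambda>0$, the algorithm under study returns
$$f=\arg\min_{g\in\mathbb R^{m\times K}}\Big\{\frac1n\sum_{i\in\Lambda}\ell(g_i,y_i)+\lambda\operatorname{tr}(g^\top\mathbf K^{-1}g)\Big\},\qquad \mathbf K^{-1}=\alpha\mathbf S^{-1}+L.\tag{1}$$

**Assumption 1 (Loss).** Each $\ell(\cdot,y):\mathbb R^K\to[0,\infty)$ is convex, and the following hold.

(a) It is differentiable at $0$, with $-\nabla\ell(0,y)=b\,e_y-b'\mathbf 1$ for constants $b>0$ and $b'$.

(b) Either it is nonincreasing in coordinate $y$ and nondecreasing in the others, or $\ell(g,y)=\sum_k\phi(g_k,\delta_{yk})$, where $\phi(\cdot,v)$ is convex and minimized at $v$ for $v=0,1$.

Squared loss and cross-entropy satisfy both parts. The upper bound uses only (a), and the lower bound uses only (b).

## 3 The trace of the walk controls the error

**Theorem 2 (Trace bound).** *There is a constant $C_\ell$, depending only on the loss, with the following property. For any labeled augmentation graph and any integer $t\ge1$, run (1) with $\alpha=\min_j\mathbf S_j/t$ and $\lambda\ge C_\ell\Delta t$. Then*
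$$\mathbb E[\operatorname{err}]\le\frac{8\operatorname{tr}W^t}{n}+52\,\Delta^2\,t\,\varepsilon(y).$$

**Reading the bound.** The trace of $W^t$ is the effective number of regions that remain distinct after $t$ steps of the walk. It decreases to the number of connected components, whatever their sizes. Each extra step adds one more copy of the cut to the bound.

The stability bound (Oberman, 2026, Proposition 16) is, up to a constant, a positive power of
$$\frac1n\big(\alpha\operatorname{tr}\mathbf S^{-1}+m\varepsilon(y)\big)\Big(\frac1m\sum_j\mathbf K_{jj}^p\Big)^{1/p}.$$
On a regular graph, write $\alpha\mathbf S^{-1}=\beta I$. Then $\mathbf K_{jj}\ge1/(1+\beta)$, so this quantity is at least $m\varepsilon(y)/n$ for every tuning. At a fixed positive cut it becomes vacuous as unlabeled data are added. Theorem 2 has no such factor of $m$.

**Proof idea.** For large $\lambda$, a node is classified correctly if it receives three times more kernel mass from its own class than from the others. The mass from other classes is small in mean. The mass from its own class can have a very large variance, caused by short walks. Since the kernel is nonnegative, we may discard all walks shorter than $t$, and what remains has average variance at most $\operatorname{tr}W^t/n$. Appendix A.2 has the details.

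For comparison we record the standard guarantee for spectral features. Let $\Pi_k$ project onto $k$ leading eigenvectors of $W$, and let $Y_\Lambda$ be $Y$ with its unlabeled rows set to zero.

**Proposition 3 (Spectral probe).** *If $\mu_{k+1}(W)<1$, the score $\Pi_kY_\Lambda$ satisfies*
$$\mathbb E[\operatorname{err}]\le\frac{4k}{n}+\frac{4\,\varepsilon(y)}{1-\mu_{k+1}(W)}.$$

## 4 The trace bound cannot be improved

We prove the lower bound for a family of methods larger than (1).

**Definition 4 (Propagation rule).** On a two-class graph, a propagation rule classifies each unlabeled node by the sign of a convergent series
$$h(x)=\sum_{t\ge1}a_t\sum_{i\in\Lambda}c_i\,y_i\,(W^t)_{xi},\qquad a_1\ge a_2\ge\dots\ge0,\quad c_i\ge0.$$
The numbers $a_t$ and $c_i$ may depend on the graph, on $\Lambda$, and on all $m$ labels.

On regular graphs, (1) is such a rule for every $\alpha$ and $\lambda$ (Lemma 11). So is label spreading (Zhou et al., 2004), with any class weights and any stopping time. On connected regular graphs so is Poisson learning (Calder et al., 2020): take $a_t=1$ and $c_i=1-y_i\bar y$, where $\bar y$ is the mean observed label.

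A *spectral profile* is a sequence $1=\mu_1=\mu_2=\mu_3\ge\mu_4\ge\dots\ge0$. For $0<\varepsilon\le1$, let $\mathcal G(\mu,\varepsilon)$ be the family of regular two-class augmentation graphs with $\varepsilon(y)\le\varepsilon$ and $\mu_j(W)\le\mu_j$ for all $j$. Define
$$H(\mu,\varepsilon,n)=\min\Big\{1,\ \inf_{t=1,2,\dots}\Big(\frac1n\sum_j\mu_j^t+t\varepsilon\Big)\Big\}.$$

**Theorem 5 (Exact worst-case error).** *For every profile $\mu$, every $\varepsilon\in(0,1]$, every $n\ge1$, and all sufficiently large $m$, some graph in $\mathcal G(\mu,\varepsilon)$ on $m$ nodes satisfies*
$$\mathbb E\Big[\min_{\text{propagation rules}}\operatorname{err}\Big]\ge c\,H(\mu,\varepsilon,n).$$
*Consequently, algorithm (1) satisfies*
$$\sup_{\mathcal G(\mu,\varepsilon)}\ \inf_{\alpha,\lambda}\ \mathbb E[\operatorname{err}]\asymp H(\mu,\varepsilon,n).$$

We call the left side of the last display the *worst-case error* over the family. The next two corollaries evaluate it for the two most common kinds of spectrum.

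**Corollary 6 (Spectral gap).** *Let $q\ge3$ and $\kappa\ge2q$ be integers, and let $0<\gamma\le1/2$. Over regular two-class graphs with $\mu_{q+1}(W)\le1-\gamma$, $\operatorname{tr}W\le\kappa$ and $\varepsilon(y)\le\varepsilon$, the worst-case error is of order*
$$\min\Big\{1,\ \frac qn+\varepsilon+\frac{\varepsilon}{\gamma}\log\Big(1+\frac{\gamma\kappa}{\varepsilon n}\Big)\Big\}.$$
*On the same family, the spectral probe has error $O(q/n+\varepsilon/\gamma)$.*

**Corollary 7 (Weyl law).** *Let $\mu_j=\exp(-\omega(j-3)_+^{2/d})$, with $\omega>0$ and $d\ge1$. Put $\rho=(\varepsilon/\omega)^{d/(d+2)}n^{-2/(d+2)}$, and suppose $\rho\ge\max\{\varepsilon,1/n\}$. Then the worst-case error over $\mathcal G(\mu,\varepsilon)$ is of order $\min\{1,d\rho\}$, while the spectral probe has error $O(\rho)$. The constants do not depend on $d$.*

Balance does not remove the obstruction.

**Corollary 8 (Two balanced classes).** *Let $0<\gamma\le1/2$ and $0<\varepsilon\le c\gamma$, and let $\kappa\ge2$ be even. Consider regular graphs with two connected classes of equal size, $\mu_3(W)\le1-\gamma$, $\operatorname{tr}W\le\kappa$ and $\varepsilon(y)\le\varepsilon$.*

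*(i) If $n\ge C(1+\kappa e^{-c\gamma/\varepsilon})$, the tuned algorithm has expected error at most $1/10$ on all of them.*

*(ii) On one of them, $y$ is the second eigenvector of $W$, yet every propagation rule has error at least $1/4$ for every labeled set of size at most $\kappa e^{-C\gamma/\varepsilon}$.*

**Interpretation.** In (ii) we may take $m=\kappa$. For fixed $\varepsilon$ and $\gamma$, the algorithm then needs labels on a constant fraction of the data, even if it may choose which points to label. The sign of the second eigenvector gives zero error from one label.

**Proof idea.** In the hard graph, the walk moves within a class along a sparse expander, and occasionally jumps to a uniformly random point of the other class. A typical node is logarithmically far from every labeled point of its own class, but one jump away from every labeled point of the other. When the jump tends to come first, one class is mostly misclassified.

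To fit this graph under a given profile, we show that a large value of $\sum_j\mu_j^{2t}$ forces a large value of $k\mu_k^t$ for some $k$. That index fixes the size and speed of the expander. See Appendices A.3 and A.4.

## 5 A positive cut can destroy the features

Theorem 5 concerns the predictions of the algorithm. Its scores might still be good features for a second-stage probe, or a higher-order penalty might repair them. The next result rules out both possibilities.

**Theorem 9 (Every probe is near chance).** *Let $0<\varepsilon\le1/4$ and $0<\theta<1/2$, and let $n,r\ge1$ be integers. There are arbitrarily large regular augmentation graphs, with two connected classes of equal size, such that:*

*(i) $\varepsilon(y)=\varepsilon$, the top two eigenvectors are $\mathbf 1$ and $y$, $\mu_2(W)\ge1/2$, and $\mu_3(W)\le1/4$.*

*(ii) $\log\operatorname{tr}W\le C\varepsilon^{-1}\big(r\log(1/\varepsilon)+\log(n/\theta)\big)$.*

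*(iii) With probability at least $1-\theta$ over $\Lambda$, the sign of every function*
$$h(x)=c_0+\sum_{i\in\Lambda}c_i\,(\mathbf K^j)_{xi},\qquad c_0,c_i\in\mathbb R,\quad\alpha>0,\quad j\in\{1,\dots,r\},$$
*has error at least $1/2-\theta$.*

**Interpretation.** Whatever the loss, optimality at the unlabeled nodes forces each score of (1) to have this form with $j=1$. The same holds with exponent $j$ for the penalty $g^\top\mathbf K^{-j}g$. Part (iii) therefore covers every affine probe of the learned scores, including one fitted on all $m$ labels.

The limit-features theorem of Oberman (2026, Theorem 12) assumes zero cut. Theorem 9 shows that no fixed positive tolerance can replace this assumption, even with balanced classes and a constant gap.

**Proof idea.** We add a nuisance coordinate that is independent of the label and weakly preserved by the augmentation. It enters the kernel after one step. For most nodes the label enters only after many steps, by which time it is weaker than the nuisance. The labeled points have nearly orthogonal nuisance vectors, so no choice of coefficients can cancel them. See Appendix A.6.

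## 6 Related work

### 6.1 Cut bounds and spectral features

Johnson and Zhang (2007) bound the error of (1) through the cut and the diagonal of $\mathbf K$, and they also study dimension reduction. Oberman (2026) carries their bound to augmentation graphs. HaoChen et al. (2021) bound the error of spectral features by a ratio of label-crossing mass to spectral gap. Proposition 3 is a routine version of that argument, and we do not claim it as new.

The trace of $W$ is an averaged analogue of the squared augmentation complexity of Zhai et al. (2024a). Zhai et al. (2024b) analyze squared-error regression with spectrally transformed kernels, including the inverse Laplacian. A large squared error does not imply a large classification error, so our lower bounds control the sign of the score directly.

### 6.2 Degeneracy with few labels

Nadler et al. (2009) showed that Laplacian regularization on geometric graphs produces nearly constant scores when unlabeled data are abundant. Poisson learning (Calder et al., 2020) and higher-order penalties (Zhou and Belkin, 2011) were introduced as remedies. Corollary 8 applies to the first, and Theorem 9 applies to fixed powers of the regularized Laplacian.

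Mai and Couillet (2021) explain why spectral clustering can outperform Laplacian regularization on high-dimensional Gaussian mixtures. There the weights are nearly constant, so the cut is not small. Hoffmann et al. (2020) prove consistency as the coupling between fixed clusters tends to zero. Corollary 8 quantifies how weak the coupling must be as the graph grows.

### 6.3 Closest prior results

The closest results concern local clustering. Zhu, Lattanzi and Mirrokni (2013) show that personalized PageRank from one good seed recovers a cluster with relative error of order its conductance times its internal mixing time. Our term $t\varepsilon$ expresses the same competition. Their tightness example concerns the conductance of sweep cuts. Chan, Kwok and Lau (2017) give further limits on local partitioning by random walks. Green et al. (2019) give a geometric example in which PageRank misses a density cluster because another cut is sparser.

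Two ingredients of our upper bound also come from graph partitioning. Bounding escape from a set by time multiplied by cut appears in Spielman and Teng (2013). Measuring the spread of a walk by a trace of powers appears in Arora, Barak and Steurer (2010). To our knowledge, the matching bounds for each spectrum and label budget are new, as is the lower bound against all probes.

## 7 Discussion

**Choosing an augmentation.** Compare the graph of Corollary 8(ii) with a regular rank-two graph on the same labeled nodes whose cut is $10^{-3}$. By Theorem 2 with $t=1$, the second has error at most $16/n+0.052$. The first can have an arbitrarily smaller cut and still have error at least $1/4$. Theorem 2 suggests ranking by $\inf_t\{\operatorname{tr}W^t/n+t\varepsilon\}$ instead. The traces require no labels.

**The learning curve.** In Corollary 6, the logarithmic term dominates for $q\gamma/\varepsilon\le n\le\kappa\gamma/\varepsilon$. The worst-case error does not decay like $1/n$ anywhere in this range.

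**What orthogonality provides.** A spectral probe removes the nuisance eigenvectors, while a Laplacian penalty only shrinks them. Corollaries 6 and 7 measure the resulting difference.

**Limitations.** Theorem 5 is a worst-case statement for each profile, and a particular graph may be much easier. We have not optimized the constants or the dependence on $\Delta$. The profile must allow three clusters. For exactly two balanced clusters, Corollary 8 treats constant error only. We do not know whether the trace bound in Theorem 9 is the smallest possible.

## Appendix A Proofs

The matrix norm $\|\cdot\|$ is the Frobenius norm. We use two published results.

*Expanders.* There is an absolute constant $d_0\ge3$ such that, for every $N$, some symmetric stochastic $N\times N$ matrix $A$ has at most $d_0$ nonzero entries per row, and all its eigenvalues on $\mathbf 1^\perp$ lie in $[-\frac12,\frac12]$. Indeed, by Friedman (2008), the 16-regular multigraph formed from eight random permutations has all nontrivial eigenvalues at most $2\sqrt{15}+o(1)<8$ in absolute value, with probability tending to one. For the finitely many remaining $N$, take $A=J$. Distances on $[N]$ refer to the graph of $A$. For an integer $R\ge1$, at most $d_0^R$ points lie at distance less than $R$ from a given point.

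*Berry–Esseen* (van Beek, 1972). Let $X_1,\dots,X_D$ be independent and centered, with total variance $\sigma^2$. The distribution function of $\sum_lX_l/\sigma$ differs from the standard normal one by at most $\sum_l\mathbb E|X_l|^3/\sigma^3$.

### A.1 Subsampling a filter (Proposition 3)

**Lemma 10.** *For a symmetric matrix $B$, let $\widehat Y=\frac mnBY_\Lambda$. Then*
$$\frac1m\,\mathbb E\|\widehat Y-Y\|^2\le\frac1m\|(I-B)Y\|^2+\frac{\operatorname{tr}B^2}{n}.$$

*Proof.* The matrix $\widehat Y$ is the mean of $n$ draws without replacement from the $m$ matrices $mB_{\cdot i}e_{y_i}^\top$. These have average $BY$ and average squared norm $m\operatorname{tr}B^2$. Sampling without replacement does not increase the variance of a mean, so $\mathbb E\|\widehat Y-BY\|^2\le m\operatorname{tr}B^2/n$. Adding the squared bias gives the claim. ∎

*Proof of Proposition 3.* Take $B=\Pi_k$. Then $\operatorname{tr}B^2=k$ and $I-\Pi_k\preceq L/(1-\mu_{k+1}(W))$. Each misclassified node contributes at least $1/2$ to $\|\widehat Y-Y\|^2$, and there are at least $m/2$ unlabeled nodes. Lemma 10 gives the bound. ∎

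### A.2 The trace bound (Theorem 2)

Write $\varepsilon=\varepsilon(y)$.

*Step 1: compare the kernel with resolvents.* For $\tau>0$, let
$$U_\tau=(I+\tau L)^{-1}=\frac1{1+\tau}\sum_{s\ge0}\Big(\frac{\tau}{1+\tau}\Big)^sW^s.$$
With $E=(I+\alpha\mathbf S^{-1})^{-1}$, we have $\mathbf K=\sum_{s\ge0}(EW)^sE$. The entries of $\mathbf K$ are therefore nonnegative, and nonincreasing in each diagonal entry of $\alpha\mathbf S^{-1}$. Those diagonal entries lie in $[1/(\Delta t),1/t]$. Hence $U_t\le\mathbf K/t\le\Delta U_{\Delta t}$ entrywise.

Drop the terms with $s<t$ from $U_t$, and use $(1+1/t)^t\le e$. With $B=W^tU_t$, this gives
$$e^{-1}B\le\mathbf K/t\le\Delta U_{\Delta t}\qquad\text{entrywise}.\tag{2}$$

*Step 2: reduce classification to a comparison of masses.* The subdifferential of a finite convex function is upper semicontinuous. By Assumption 1(a), there is thus $r_\ell>0$ such that, for $\|g\|_2\le r_\ell$, every subgradient of $\ell(\cdot,y)$ at $g$ is within $b/4$ of $\nabla\ell(0,y)$ in each coordinate. Put $\ell_0=\max_y\ell(0,y)$ and $C_\ell=\ell_0/r_\ell^2$.

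Comparing $f$ with $0$ in (1) gives $\lambda\|f\|^2/(\Delta t)\le\ell_0$. So every row of $f$ has norm at most $r_\ell$. The optimality condition is
$$2\lambda n\,f_x=\sum_{i\in\Lambda}\mathbf K_{xi}\zeta_i,\qquad\zeta_i\in-\partial\ell(f_i,y_i).$$
Fix $k\ne y_x$. The difference $\zeta_{i,y_x}-\zeta_{i,k}$ is at least $b/2$ if $y_i=y_x$, and at least $-3b/2$ otherwise. Define
$$\sigma_+(x)=\frac m{nt}\sum_{i\in\Lambda:\,y_i=y_x}\mathbf K_{xi},\qquad\sigma_-(x)=\frac m{nt}\sum_{i\in\Lambda:\,y_i\ne y_x}\mathbf K_{xi}.$$
Then $x$ is classified correctly if $\sigma_+(x)>3\sigma_-(x)$. An error at $x$ therefore requires $\sigma_+(x)<1/6$ or $\sigma_-(x)\ge1/18$.

*Step 3: the mass from the correct class is rarely small.* We have $B=\varphi(W)$ with $\varphi(\mu)=\mu^t/(1+t(1-\mu))$. On $[0,1]$,
$$\varphi^2\le\mu^t,\qquad(1-\varphi)^2\le1-\varphi\le2t(1-\mu).$$
Lemma 10 gives $\frac1m\mathbb E\|\widehat Y-Y\|^2\le2t\varepsilon+\operatorname{tr}W^t/n$. By (2), $\sigma_+(x)<1/6$ implies $\widehat Y_{x,y_x}<e/6<1/2$. The expected fraction of such nodes is thus at most $8t\varepsilon+4\operatorname{tr}W^t/n$.

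*Step 4: the mass from other classes is rarely large.* Let $U=U_{\Delta t}$. Then $\mathbf 1^\top U\mathbf 1\le m=\operatorname{tr}Y^\top Y$ and $I-U\preceq\Delta tL$. By (2),
$$\mathbb E\,\frac1m\sum_x\sigma_-(x)\le\frac\Delta m\big(\mathbf 1^\top U\mathbf 1-\operatorname{tr}Y^\top UY\big)\le\frac\Delta m\operatorname{tr}Y^\top(I-U)Y\le\Delta^2t\varepsilon.$$
By Markov's inequality, the expected fraction of nodes with $\sigma_-(x)\ge1/18$ is at most $18\Delta^2t\varepsilon$.

Add the bounds of Steps 3 and 4, and multiply by $m/(m-n)\le2$. ∎

### A.3 Propagation rules and the hard block

**Lemma 11.** *On a regular two-class graph, (1) is a propagation rule for all $\alpha,\lambda>0$.*

*Proof.* Here $\mathbf K^{-1}=(1+\beta)I-W$ for some $\beta>0$, so $\mathbf K=\sum_{t\ge0}(1+\beta)^{-t-1}W^t$. Put $\zeta=2\lambda n\mathbf K^{-1}f$. Its unlabeled rows vanish, and $\zeta_i\in-\partial\ell(f_i,y_i)$ for $i\in\Lambda$. The term $t=0$ does not affect unlabeled nodes. Taking $h$ to be the difference of the two scores, it suffices to show that $\zeta_{ik}\ge0$ for $k=y_i$ and $\zeta_{ik}\le0$ otherwise.

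For a monotone loss this is immediate. For the second kind of loss in Assumption 1(b), clipping all scores to $[0,1]$ increases neither the loss nor the penalty. The minimizer is unique, so $0\le f\le1$.

Let $k=y_i$. If $f_{ik}<1$, all subgradients of $\phi(\cdot,1)$ at $f_{ik}$ are nonpositive, so $\zeta_{ik}\ge0$. If $f_{ik}=1$, then $(\mathbf K^{-1}f)_{ik}=1+\beta-(Wf)_{ik}\ge0$.

Let $k\ne y_i$. If $f_{ik}>0$, all subgradients of $\phi(\cdot,0)$ at $f_{ik}$ are nonnegative, so $\zeta_{ik}\le0$. If $f_{ik}=0$, then $(\mathbf K^{-1}f)_{ik}=-(Wf)_{ik}\le0$. ∎

**The block.** Fix integers $N,M\ge1$ and rates $s\ge0$ and $0<\eta\le1$. The nodes are $\{\pm1\}\times[N]\times[M]$, and the label is the first coordinate. Let $F$ be the $2\times2$ matrix that exchanges the labels, and let $A$ be an expander on $[N]$. Set
$$G=s\,I\otimes(I-A)+\eta\,(I-F\otimes J),\qquad P=e^{-G/2}\otimes J.$$
Since $-G$ is a symmetric Markov generator, $P$ is symmetric and stochastic. The block is the augmentation graph $W=P^2=e^{-G}\otimes J$.

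The two summands of $G$ commute. Writing $p_t=e^{-st(I-A)}$, we obtain
$$e^{-tG}=e^{-\eta t}\big[I\otimes p_t+(\cosh\eta t-1)\,I\otimes J+\sinh\eta t\;F\otimes J\big].\tag{3}$$
The block has $2N$ nonzero eigenvalues. The vectors $\mathbf 1$ and $y$ have eigenvalues $1$ and $e^{-2\eta}$, and all other eigenvalues are at most $e^{-s/2-\eta}$. Each node sends weight $(1-e^{-2\eta})/2\le\eta$ to the other class.

**Lemma 12.** *Suppose the block is a component of a regular graph and contains $n_0$ labeled nodes. For every integer $R\ge1$, every propagation rule misclassifies at least*
$$NM\Big(1-\frac{n_0d_0^R}{N}-\frac{3s}{\eta R}\Big)$$
*unlabeled nodes.*

*Proof.* Let $\Lambda_\pm$ be the labeled nodes of each class in the block, and put $C_\pm=\sum_{i\in\Lambda_\pm}c_i$. If $a_1=0$ or $C_+=C_-=0$, all unlabeled nodes of the block receive the same prediction. At least $NM-n_0$ of them are then wrong, which suffices. Otherwise, by symmetry and scaling, assume $C_+\le C_-=1$. We will find many nodes of class $+1$ with strictly negative score.

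*Step 1: bound the score.* Let $u_i$ be the second coordinate of node $i$. Let $x$ be an unlabeled node of class $+1$ with second coordinate $u$. Since $\cosh v-1-\sinh v=-(1-e^{-v})$, equation (3) gives $NM\,h(x)\le\psi(u)-\Psi$, where
$$\psi(u)=N\sum_{t\ge1}a_te^{-\eta t}\sum_{i\in\Lambda_+}c_i\,p_t(u,u_i),\qquad\Psi=\sum_{t\ge1}a_te^{-\eta t}(1-e^{-\eta t})>0.$$

*Step 2: little mass reaches distant points.* Call $u$ *far* if its distance to $u_i$ is at least $R$ for every labeled node $i$ of the block. At most $n_0d_0^R$ points are not far.

The walk $p_t$ takes a Poisson number of steps with mean $st$. It therefore ends at distance at least $R$ from its start with probability at most $st/R$. As $p_t$ is symmetric and $C_+\le1$,
$$\frac1N\sum_{u\text{ far}}\psi(u)\le\frac{s}{\eta R}\sum_{t\ge1}a_t\,\eta t\,e^{-\eta t}.\tag{4}$$

*Step 3: remove the dependence on $a_t$.* Put $\nu_t=e^{-\eta t}(1-e^{-\eta t})$ and $\chi_t=\eta t/(1-e^{-\eta t})$. The sequence $\chi_t$ is increasing and $a_t$ is nonincreasing. Chebyshev's sum inequality with weights $\nu_t$ gives
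$$\frac{\sum_t\nu_ta_t\chi_t}{\sum_t\nu_ta_t}\le\frac{\sum_t\nu_t\chi_t}{\sum_t\nu_t}=\eta+\frac{2\eta}{e^\eta-1}\le3.$$
So the right side of (4) is at most $3s\Psi/(\eta R)$.

By Markov's inequality, at most $3sN/(\eta R)$ far points have $\psi(u)\ge\Psi$. For every other far point $u$, the $M$ nodes of class $+1$ with second coordinate $u$ are unlabeled and have $h<0$. ∎

### A.4 Fitting the block under a profile (Theorem 5)

Write $H=H(\mu,\varepsilon,n)$, which is positive. Fix the absolute constants
$$T=\lceil24\log d_0\rceil,\qquad c_*=\min\Big\{\frac1{80d_0},\frac1{8T}\Big\}.$$

*Step 1: the case $H<4T\varepsilon$.* Take $W=J$, and give the label $+1$ to $\lfloor\varepsilon m/2\rfloor$ nodes. This graph lies in $\mathcal G(\mu,\varepsilon)$. Every propagation rule is constant on the unlabeled nodes. For large $m$ its error is therefore at least $\varepsilon/4\ge H/(16T)$.

From now on assume $H\ge4T\varepsilon$.

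*Step 2: select one spectral scale.* Let $t=\lfloor H/(4\varepsilon)\rfloor$, so that $t\ge T$ and $t\ge H/(8\varepsilon)$. Since $2t\varepsilon\le H/2$, the definition of $H$ gives $\sum_j\mu_j^{2t}\ge nH/2$.

We claim that some $k$ satisfies
$$k\mu_k^t\ge nH/5.\tag{5}$$
Otherwise, with $v=nH/5$,
$$\sum_j\mu_j^{2t}\le\sum_{j\ge1}\min\{1,v^2/j^2\}\le\int_0^\infty\min\{1,v^2/x^2\}\,dx=2v<nH/2,$$
a contradiction. Because $\mu_3=1$, we may take $k\ge3$.

*Step 3: build the graph.* Use the block with
$$N=\lfloor(k-1)/2\rfloor\ge k/4,\qquad s=2\log(1/\mu_k),\qquad\eta=T/t\le1.$$
For all large $m$, we can choose $M$ so that $\delta=2NM/m$ lies in $[c_*H/2,\,c_*H]$. The remaining nodes form a separate component with $P=J$ and a single label.

The whole graph is regular and has $2N+1\le k$ nonzero eigenvalues. Apart from three of them, all are at most $e^{-s/2}=\mu_k$. Hence $\mu_j(W)\le\mu_j$ for every $j$. Also
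$$\varepsilon(y)\le\delta\eta\le c_*HT/t\le8Tc_*\varepsilon\le\varepsilon.$$
So the graph lies in $\mathcal G(\mu,\varepsilon)$.

*Step 4: count the errors.* Take $R=1+\lfloor st/(2\log d_0)\rfloor$. Then $d_0^R\le d_0e^{st/2}$, while (5) gives $N\ge nHe^{st/2}/20$. Since $\mathbb E\,n_0=\delta n$,
$$\mathbb E\,\frac{n_0d_0^R}{N}\le20d_0c_*\le\frac14,\qquad\frac{3s}{\eta R}\le\frac{6\log d_0}{T}\le\frac14.$$
Lemma 12 holds for each $\Lambda$ and for all rules at once. Taking expectations,
$$\mathbb E\big[\min\operatorname{err}\big]\ge\frac{NM}{2m}=\frac\delta4\ge\frac{c_*H}{8}.$$

This proves the first assertion. The second follows from it, Lemma 11, and Theorem 2 with $\Delta=1$. ∎

### A.5 Evaluating the rate (Corollaries 6–8)

*Proof of Corollary 6.* Put $z=\gamma\kappa/(\varepsilon n)$. Every graph in the family satisfies
$$\operatorname{tr}W^t\le q+\kappa e^{-\gamma(t-1)}.\tag{6}$$
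Apply Theorem 2 with $t=1+\lceil\gamma^{-1}\log(1+z)\rceil$. The upper bound follows because
$$\frac{\kappa}{n(1+z)}=\frac\varepsilon\gamma\cdot\frac z{1+z}\le\frac\varepsilon\gamma\log(1+z).$$

For the lower bound, take the profile with $q$ ones, then $\kappa-q$ copies of $1-\gamma$, then zeros. All graphs in $\mathcal G(\mu,\varepsilon)$ belong to the family. Put $v=2\gamma t$. Using $1-\gamma\ge e^{-2\gamma}$ and $\kappa-q\ge\kappa/2$,
$$\frac1n\sum_j\mu_j^t+t\varepsilon\ge\frac qn+\frac{\varepsilon}{2\gamma}\big(v+ze^{-v}\big)\ge\frac qn+\frac\varepsilon{2\gamma}\log(1+z).$$
The last step uses $v+ze^{-v}\ge\log(e^v+z)$. The left side is also at least $\varepsilon$, so Theorem 5 gives the lower bound. The claim about the spectral probe is Proposition 3 with $k=q$. ∎

*Proof of Corollary 7.* Comparison with an integral gives
$$2+I_t\le\sum_j\mu_j^t\le3+I_t,\qquad I_t=\Gamma(1+d/2)(\omega t)^{-d/2}.$$
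With $v=t\varepsilon/\rho$,
$$t\varepsilon+I_t/n=\rho\big(v+\Gamma(1+d/2)v^{-d/2}\big).$$
The two terms in parentheses are equal at $v_0=\Gamma(1+d/2)^{2/(d+2)}$, and $v_0\asymp d$ by Stirling's formula. The expression is at least $\rho v_0$ for every $t$. At $t=\lceil\rho v_0/\varepsilon\rceil$ it is at most $2\rho v_0+\varepsilon$. Since $\rho\ge\max\{\varepsilon,1/n\}$, we get $H\asymp\min\{1,d\rho\}$.

For the spectral probe take $k=\lceil n\rho\rceil+2$. Then
$$1-\mu_{k+1}\ge1-e^{-\varepsilon/\rho}\ge\varepsilon/(2\rho),$$
and Proposition 3 gives error $O(\rho)$. (If $k\ge m$, then $\rho\ge1/2$ and the claim is trivial.) ∎

*Proof of Corollary 8.* For (i), apply Theorem 2 and (6) with $q=2$ and $t=1+\lceil c/\varepsilon\rceil$. The error is at most $8(2+\kappa e^{-c\gamma/\varepsilon})/n+156c$. This is at most $1/10$ for small $c$ and large $C$.

For (ii), let the whole graph be the block with $N=\kappa/2$, $s=4\gamma$, $\eta=\varepsilon$, and any $M$. Its trace is at most $\kappa$, its cut per node is at most $\varepsilon$, and its second eigenvector is $y$. Also $\mu_3(W)\le e^{-2\gamma}\le1-\gamma$. Each class is connected by (3).

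Take $R=\lceil48\gamma/\varepsilon\rceil$. If $n\le\kappa d_0^{-R}/8$, Lemma 12 gives at least $NM/2=m/4$ errors. Finally, $d_0^{-R}/8\ge e^{-C\gamma/\varepsilon}$ for large $C$. ∎

### A.6 Every probe is near chance (Theorem 9)

*Step 1: define the augmentation.* Define $p\in[\varepsilon,2\varepsilon]$ by $(1-p)^2=1-2\varepsilon$, and set
$$D=\Big\lceil\frac{400n^2}{\theta^2}\Big\rceil,\qquad R=\Big\lceil\frac1\varepsilon\log\frac{10D^2}{\theta\,\varepsilon^{r+2}}\Big\rceil,\qquad N=\Big\lceil\frac{10\,n\,d_0^{2R}}{\theta}\Big\rceil.$$
The nodes are triples $x=(y,u,z)\in\{\pm1\}\times[N]\times\{\pm1\}^D$. Let $A$ be an expander on $[N]$. Let $\Pi_{zz'}=2^{-D}\langle z,z'\rangle$ be the projection onto the linear functions of $z$. Put
$$P=(1-p)\,I\otimes A\otimes J+p\,J\otimes J\otimes(J+\Pi/D).$$
This matrix is symmetric and stochastic, since $|\langle z,z'\rangle|\le D$. Tensoring with one more copy of $J$ makes $m$ arbitrarily large and changes none of the estimates below.

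Using $AJ=J$, $\Pi J=0$ and $\Pi^2=\Pi$, the matrix $W=P^2$ satisfies, for $t\ge1$,
$$m(W^t)_{xi}=1-(1-2\varepsilon)^t+(p/D)^{2t}\langle z,z_i\rangle+2N(1-2\varepsilon)^t\,\mathbb 1[y=y_i]\,(A^{2t})_{uu_i}.\tag{7}$$
All entries of $W$ are positive, so each class is connected.

The vectors $\mathbf 1$ and $y$ have eigenvalues $1$ and $1-2\varepsilon$. The other eigenvalues on functions of $(y,u)$ are at most $1/4$. The linear functions of $z$ have eigenvalue $(p/D)^2$, and all remaining eigenvalues vanish. Thus $\varepsilon(y)=y^\top Ly/(2m)=\varepsilon$ and $\operatorname{tr}W\le2N+1$. This proves (i) and (ii).

*Step 2: the labeled nuisance vectors are nearly orthogonal.* Let $\Sigma=(\langle z_i,z_{i'}\rangle/D)_{i,i'\in\Lambda}$. For two independent uniform nodes, $\mathbb E\langle z,z'\rangle^2=D$. Conditioning on the nodes being distinct can only lower this mean, because equal nodes give the value $D^2$. Hence $\mathbb E\|\Sigma-I\|^2\le n^2/D$.

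By Markov's inequality, with probability at least $1-\theta$ we have $\|\Sigma-I\|\le3/4$, and so $\Sigma\succeq I/4$. Fix such a $\Lambda$. The rest of the proof is deterministic.

*Step 3: decompose the score.* If $c_i=0$ for all $i\in\Lambda$, the prediction is constant, and its error is at least $1/2-n/m\ge1/2-\theta$. Otherwise rescale so that $\sum_{i\in\Lambda}|c_i|=1$.

For some $\beta>0$,
$$\mathbf K^j=\sum_{t\ge0}\binom{t+j-1}{t}(1+\beta)^{-t-j}W^t.$$
Let $a_t$ be the coefficient of $W^t$ divided by that of $W$. Then $a_1=1$ and $0\le a_t\le\binom{t+r-1}{t}$ for $t\ge1$.

By (7), on the unlabeled nodes $h$ is a positive multiple of
$$c_0'+\xi\langle z,v\rangle+\psi(y,u).$$
Here $c_0'$ is a constant, and
$$v=\sum_{i\in\Lambda}c_iz_i,\qquad\xi=\sum_{t\ge1}a_t(p/D)^{2t}\ge(\varepsilon/D)^2,$$
$$\psi(y,u)=2N\sum_{i\in\Lambda:\,y_i=y}c_i\sum_{t\ge1}a_t(1-2\varepsilon)^t(A^{2t})_{uu_i}.$$

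*Step 4: the term that depends on the label is usually small.* Call $u$ *far* if it is at distance at least $2R$ from every $u_i$. At most a fraction $nd_0^{2R}/N\le\theta/10$ of the nodes are not far, and these include all labeled nodes.

For far $u$, only the terms with $t\ge R$ contribute to $\psi$. Since $1-2\varepsilon\le(1-\varepsilon)^2$,
$$\frac1{2N}\sum_{y,\ u\text{ far}}|\psi(y,u)|\le(1-\varepsilon)^R\sum_{t\ge0}\binom{t+r-1}{t}(1-\varepsilon)^t\le e^{-\varepsilon R}\varepsilon^{-r}\le\frac{\theta\xi}{10}.$$
By Markov's inequality, all but a fraction $\theta/5$ of the nodes are unlabeled and have $|\psi|\le\xi$.

*Step 5: the nuisance term is usually larger.* We have $\|v\|_\infty\le1$. By Step 2,
$$\|v\|_2^2\ge\frac D4\sum_{i\in\Lambda}c_i^2\ge\frac D{4n}\ge\frac{100}{\theta^2}.$$
For uniform $z$, the Berry–Esseen inequality bounds the probability that $\langle z,v\rangle$ lies in any given closed interval of length $2$ by
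$$\frac{2}{\sqrt{2\pi}\,\|v\|_2}+\frac{2\sum_l|v_l|^3}{\|v\|_2^3}\le\frac3{\|v\|_2}\le\frac{3\theta}{10}.$$
So all but a fraction $3\theta/10$ of the nodes have $|c_0'+\xi\langle z,v\rangle|>\xi$.

*Step 6: conclude.* By Steps 4 and 5, all but $\theta m/2$ nodes are unlabeled and are classified by the sign of $c_0'+\xi\langle z,v\rangle$. A classifier that depends only on $z$ is wrong on exactly half of all nodes. Hence $h$ misclassifies at least $(1-\theta)m/2$ unlabeled nodes, which proves (iii). ∎
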